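\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[lemma]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cand}{\mathcal{C}}

\title{Ratio Mixing, Non-local Markov Chains\\ and Deterministic Counting at Criticality in $\Z^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nearest-neighbor spin systems on an $n$-vertex square of $\Z^2$ under a spatial mixing condition that can hold at a critical point. The condition, \emph{polynomial ratio mixing}, says that in a rectangle formed by two near-squares, no boundary condition makes a pattern on the middle line more than $n^{O(1)}$ times as likely as the free boundary condition does. We prove that it implies a \emph{deterministic} approximation scheme for the partition function, with polynomial work and parallel time $O(\log^2 n)$. It also yields a reversible non-local Markov chain with mixing time $O(1)$ whose steps have the same cost. Neither monotonicity nor translation invariance is assumed. The polynomials have large degree.

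For positive translation-invariant weights the condition follows from strong spatial mixing. We show that it also holds up to and including the critical point for the ferromagnetic Potts model with $q\in\{2,3,4\}$, and for the ferromagnetic Ising model in arbitrary external fields. In particular, approximate counting for the critical three- and four-state Potts models is in $\mathsf{NC}$, and approximate sampling is in $\mathsf{RNC}$, under every boundary condition. For free and monochromatic boundary conditions the same holds for every integer $q\ge2$ at every temperature.
\end{abstract}

\section{Introduction}

A \emph{spin system} assigns one of $q$ spins to each vertex of a graph. The weight $w(\sigma)$ of a configuration $\sigma$ is a product of vertex and edge weights, and the \emph{Gibbs distribution} and \emph{partition function} are
\[
\mu(\sigma)=w(\sigma)/Z,\qquad Z=\sum_\sigma w(\sigma).
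\]
The two basic algorithmic problems are to sample from $\mu$ and to approximate $Z$. In this paper the graph is a square $V\subset\Z^2$ with $n$ vertices and a boundary condition. The main example is the ferromagnetic \emph{Potts model}, in which an edge has weight $e^\beta$ if its two spins agree and weight $1$ otherwise. The case $q=2$ is the \emph{Ising model}. The critical point is $\beta_c(q)=\log(1+\sqrt q)$ \cite{BDC}, and the transition is continuous exactly when $q\le4$ \cite{DST,DGHMT}.

Blanca, Caputo, Sinclair and Vigoda \cite{BCSV} studied what decay of correlations implies for \emph{non-local} Markov chains, which may update most of the configuration at once. Such a chain is useful if it needs few steps and each step can be computed efficiently. They proved that \emph{strong spatial mixing} (SSM) gives relaxation time $O(1)$ for a parallel block dynamics, for the Swendsen-Wang dynamics and for the alternating scan. Mixing time bounds of order $\log n$ for these and related chains are now known under SSM \cite{CP,BCPSV,BR}. For the Potts model in $\Z^2$ this covers all $\beta<\beta_c(q)$.

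Cluster dynamics were invented, however, for the critical point \cite{SW}, where SSM fails and the standard chains slow down. There the Glauber dynamics for the Ising model needs a polynomial number of sweeps, and at least of order $n^{7/8}$ \cite{LuS}. The relaxation time of the Swendsen-Wang dynamics is at least of the order of the specific heat \cite{LiS}. The upper bounds of Gheissari and Lubetzky \cite{GL} are polynomial for $q=3$ and quasi-polynomial for $q=4$. Deterministic counting meets the same obstacle. Its main methods need exponential decay of correlations \cite{Wei}, a zero-free region \cite{Bar} or a convergent cluster expansion \cite{BCHPT}, and none of these is expected at a continuous transition.

We show that in two dimensions a much weaker property than SSM suffices for both problems. A \emph{domino} is a rectangle $R$ made of two near-squares and the line $I$ between them. The system has \emph{ratio mixing with constant $K$} if
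\begin{equation}\label{eq:rm}
\mu_R^\psi(\sigma_I=a)\;\le\;K\,\mu_R^{*}(\sigma_I=a)
\end{equation}
for every domino in $V$, every boundary condition $\psi$ for $R$ and every pattern $a$. Here $*$ is the free boundary condition; precise definitions are in Section~\ref{sec:background}. For fixed positive weights, \eqref{eq:rm} always holds with $K=e^{O(\sqrt n)}$. We speak of \emph{polynomial ratio mixing} when $K=n^{O(1)}$. Informally, the boundary may then pass $O(\log n)$ bits to the line $I$, or a constant number at each length scale. Its influence is not required to be small.

Our first result concerns the partition function. In the next two theorems $q$ is fixed and $Z>0$. The weights are nonnegative rationals of at most $b$ bits, which may vary from place to place, and the boundary condition of $V$ is arbitrary. We are given $K$ and $\eps\in(0,1/2]$, and we put $s=nbK/\eps$.

\begin{thm}\label{thm:count}
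If the system has ratio mixing with constant $K$, then a number $\widehat Z$ with $e^{-\eps}Z\le\widehat Z\le e^{\eps}Z$ can be computed by a deterministic uniform circuit of size $s^{O(1)}$ and depth $O(\log^2 s)$.
\end{thm}

\noindent
Thus polynomial ratio mixing gives a fully polynomial time approximation scheme (FPTAS), and the scheme runs in $\mathsf{NC}$. Under the Exponential Time Hypothesis the dependence on $K$ cannot be improved to $K^{o(1)}$; see Remark~\ref{rem:eth}.

The same construction leads to a non-local Markov chain, which we call the \emph{list dynamics}. Like the Swendsen-Wang dynamics, it draws auxiliary variables given the configuration and then resamples the whole configuration given those variables.

\begin{thm}\label{thm:chain}
The list dynamics with parameters $K$ and $\eps$ is reversible with respect to $\mu$. One step can be simulated, to total variation error $2^{-s}$, by a randomized uniform circuit of size $s^{O(1)}$ and depth $O(\log^2 s)$. If the system has ratio mixing with constant $K$, then the transition matrix satisfies
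\[
P(\sigma,\sigma')\ge(1-\eps)\,\mu(\sigma')
\]
for all $\sigma,\sigma'$ of positive weight. In that case the spectral gap is at least $1-\eps$, and the distance from $\mu$ after $t$ steps is at most $\eps^t$.
\end{thm}

Our third result shows that the hypothesis holds at critical points. We allow each edge of the Potts model to have its own coupling $\beta_e$.

\begin{thm}\label{thm:examples}
Ratio mixing holds with $K\le Cn^{C}$ in the following cases, where $C=C(q,\beta)$.
\begin{enumerate}
\item[(i)] The Potts model without external field and with all couplings in $[0,\beta]$, where $\beta\le\beta_c(q)$ if $q\in\{2,3,4\}$, and $\beta<\beta_c(q)$ if $q\ge5$.
\item[(ii)] The Ising model with all couplings in $[0,\beta]$, $\beta\le\beta_c(2)$, and arbitrary real external fields, which may vary in size and sign.
\end{enumerate}
Moreover, for a system with positive translation-invariant weights, SSM implies ratio mixing with $K=O(1)$.
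\end{thm}

\noindent
Couplings may vanish, so (i) and (ii) include all subgraphs of the square. Combining the three theorems with planar duality, and with a standard argument at the discontinuous transitions, we cover the whole temperature range.

\begin{cor}\label{cor:potts}
Fix an integer $q\ge2$ and $\beta>0$, and consider the Potts model on an $n$-vertex square with free or monochromatic boundary condition. Given $e^\beta$ to $O(\log(n/\eps))$ bits, uniform circuits of size $(n/\eps)^{O(1)}$ and depth $O(\log^2(n/\eps))$ can
\begin{enumerate}
\item[(a)] deterministically approximate $Z$ within a factor $e^{\eps}$, and
\item[(b)] using random bits, sample from $\mu$ within total variation distance $\eps$.
\end{enumerate}
If $\beta<\beta_c(q)$, or if $\beta=\beta_c(q)$ and $q\le4$, the same holds for every boundary condition.
\end{cor}

\noindent
The cases of most interest are $q=3$ and $q=4$ at $\beta_c(q)$. For these we know of no earlier deterministic polynomial-time approximation, and of no earlier sampler with polynomial work and polylogarithmic depth. For $q=2$ without fields, the planar partition function is given by a Pfaffian \cite{Fis}. For sufficiently large $q$, where the transition is discontinuous, Borgs et al.\ \cite{BCHPT} gave sequential algorithms at all temperatures in every dimension $d\ge2$. Randomized parallel algorithms are known under various uniqueness conditions and for the Ising model in a field of one sign; see \cite{LY,HKLYZ}.

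Our results are restricted to two dimensions, and they say nothing new about the Glauber or Swendsen-Wang dynamics. The exponents in the size bounds are far too large for practical use, and we have not tried to reduce them.

Section~\ref{sec:background} collects definitions and cited facts. Theorem~\ref{thm:count} is proved in Section~\ref{sec:count} and Theorem~\ref{thm:chain} in Section~\ref{sec:chain}. Section~\ref{sec:examples} proves Theorem~\ref{thm:examples}, and Section~\ref{sec:potts} deduces Corollary~\ref{cor:potts}.

\subsection{Overview of Techniques}

Divide $V$ into four cells by a cross, and repeat inside each cell. The partition function of a cell depends on the patterns on its four sides, and it satisfies an exact recursion with $O(\log n)$ levels. The difficulty is that a side has exponentially many patterns. We keep only a weighted list of $N$ patterns for each side. When two sides are joined end to end, their lists give about $N^2$ candidates, which we thin back to $N$ by importance sampling. The sampling distribution is the law of the side in its own domino with free boundary, as computed from the shorter lists. By \eqref{eq:rm}, this one distribution serves for every possible exterior of the domino.

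Two features of the analysis are essential. First, each thinning changes every relevant partition function by a small factor \emph{conditionally on the exterior of one domino}. The errors therefore add, and one polynomial value of $N$ suffices at all levels. Paying a factor $K$ per level would give only a quasi-polynomial bound. Second, the exteriors that can occur are themselves made from lists. There are only $N^{O(1)}$ of them, so the algorithm can test whether a thinning is accurate, and bounded independence suffices to find one. This makes the algorithm deterministic.

At the critical point we derive \eqref{eq:rm} from the crossing estimates of Duminil-Copin, Sidoravicius and Tassion \cite{DST}. The line $I$ approaches the boundary of $R$ only at its two ends. It can therefore be screened from the boundary by $O(\log n)$ events, each of constant probability. This argument adapts the ratio weak mixing estimates of \cite{Ale,DST}. External fields are handled by an inequality of Ding, Song and Sun \cite{DSS}.

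Several ideas in the algorithm come from earlier work. The recursion is a form of the tensor renormalization group of Levin and Nave \cite{LN}. Unbiased random truncation of that recursion was proposed by Ferris \cite{Fer} and developed by Huggins et al.\ \cite{Hug} and Todo \cite{Todo}. These are the closest predecessors. They sample singular vectors rather than spin patterns, and their evidence of efficiency is numerical. Merging and resampling populations also underlies divide-and-conquer sequential Monte Carlo \cite{Lin}. Our thinning step is an instance of sensitivity sampling \cite{LaS}, and searching for a good seed one level at a time follows Nisan \cite{Nis}. Deterministic compression inside a different counting recursion appears in \cite{YZ}. Finally, obtaining a reversible chain by keeping the current state in every list is the device of particle Gibbs sampling \cite{ADH}. The comparison with two kept states is due to Andrieu, Lee and Vihola \cite{ALV}.

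\section{Background}\label{sec:background}

We write $x=e^{\pm t}y$ to mean $e^{-t}y\le x\le e^ty$.

\subsection{Spin systems}

Let $V=\{1,\dots,m\}^2$, $n=m^2$ and $S=\{1,\dots,q\}$. Every vertex of $V$ has a weight function $S\to[0,\infty)$, and every edge of $\Z^2$ that meets $V$ has a weight function $S\times S\to[0,\infty)$. For $\Lambda\subseteq V$, let $\partial\Lambda$ be the set of vertices outside $\Lambda$ with a neighbor in $\Lambda$. A \emph{boundary condition} is a map $\psi:\partial\Lambda\to S\cup\{*\}$. The symbol $*$ marks an absent vertex: edges to it have weight $1$. The \emph{free} boundary condition is identically $*$.

For $\sigma\in S^\Lambda$, let $w_\Lambda^\psi(\sigma)$ be the product of the weights of the vertices of $\Lambda$ and of the edges meeting $\Lambda$. Put $Z_\Lambda^\psi=\sum_\sigma w_\Lambda^\psi(\sigma)$, and $\mu_\Lambda^\psi=w_\Lambda^\psi/Z_\Lambda^\psi$ when $Z_\Lambda^\psi>0$. We fix a boundary condition $\psi_0$ for $V$ and write $w$, $Z$ and $\mu$ for the resulting objects. We assume $Z>0$. This implies $Z_\Lambda^*>0$ for every $\Lambda\subseteq V$.

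\subsection{Spatial mixing}

\begin{dfn}
A \emph{domino} is a pair $(R,I)$, where $R\subseteq V$ is a rectangle and $I$ is a full row or column of $R$, such that $R\setminus I$ consists of two nonempty rectangles whose widths, measured perpendicular to $I$, lie between $|I|-1$ and $|I|+1$. The system has \emph{ratio mixing with constant $K\ge1$} if \eqref{eq:rm} holds for every domino, every $\psi$ with $Z_R^\psi>0$ and every $a\in S^I$.
\end{dfn}

For SSM we use the definition in \cite{BCSV}, for positive translation-invariant weights. It requires constants $C_0,c_0>0$ with the following property. For every square $Q$, every $A\subseteq Q$ and any two (possibly partial) boundary conditions for $Q$ that differ only at a vertex $u$, the two laws of $\sigma_A$ are within total variation distance $C_0e^{-c_0\,\mathrm{dist}(u,A)}$.

\subsection{Parallel computation}

Circuits are Boolean, have fan-in two and are logspace uniform. A randomized circuit also receives independent fair bits. Size and depth correspond to work and parallel time. We use the fact that comparison, iterated addition, iterated multiplication and division of integers have uniform circuits of polynomial size and logarithmic depth \cite{HAB}.

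\subsection{The random-cluster model}

For a finite graph with couplings $\beta_e\ge0$, the \emph{random-cluster measure} gives a set $\omega$ of \emph{open} edges probability proportional to $q^{\kappa(\omega)}\prod_{e\in\omega}(e^{\beta_e}-1)$. Here $\kappa(\omega)$ counts the connected components, or \emph{clusters}, including isolated vertices. The function $\kappa$ is supermodular. To \emph{wire} a set of vertices is to identify them.

We use the following standard properties; see \cite{Gri}. Giving each cluster an independent uniform spin produces the Potts model, and the joint law is the \emph{Edwards-Sokal coupling}. Increasing functions are positively correlated (the FKG inequality). The measure increases stochastically when couplings are raised or vertices are wired. Conditioning an edge to be closed deletes it, and conditioning it to be open wires its endpoints.

Let $Q_r(x)=x+\{-r,\dots,r\}^2$. Call $Q_r(x)$ \emph{screened} if no open path in $Q_{2r}(x)$ joins $Q_r(x)$ to the sides of $Q_{2r}(x)$.

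\begin{fact}\label{fact:rsw}
Let $q$ and $\beta$ be as in Theorem~\ref{thm:examples}(i). There is $c=c(q,\beta)>0$ such that, for every $r\ge1$, the box $Q_r(x)$ is screened with probability at least $c$ under the random-cluster measure on $Q_{2r}(x)$ with couplings $\beta$ and wired sides.
\end{fact}

\noindent
For $q\le4$ at $\beta_c(q)$, this is the annulus form of the crossing estimate \textbf{P5} of \cite[Theorems 3 and 4, and the remark on \textbf{P5}]{DST}: by self-duality and FKG, four dual crossings form a circuit with probability bounded below. Smaller $\beta$ follow by monotonicity. For $\beta<\beta_c(q)$ and any $q$, the center of a wired box of radius $r$ is joined to its sides with probability at most $e^{-c'r}$ \cite{BDC,DRT}. A union bound gives the fact for large $r$, and for bounded $r$ one closes all the edges.

\section{Ratio mixing and the partition function}\label{sec:count}

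In this section we prove Theorem~\ref{thm:count}. Set
\[
\delta=\frac{\eps}{8n},\qquad N=q+\big\lceil(704K/\delta)^4\big\rceil,
\]
and let $M$ be the least power of two that is at least $2N^3$.

\subsection{Cells and segments}

Let $k$ satisfy $2^{k+1}\le m+1<2^{k+2}$. For each \emph{level} $j=0,\dots,k$ let
\[
X_j=\big\{\lfloor i(m+1)2^{j-k}\rfloor:\ 0\le i\le2^{k-j}\big\}.
\]
Then $X_0\supset\dots\supset X_k=\{0,m+1\}$. A \emph{$j$-interval} is the set of integers strictly between two consecutive points of $X_j$. The $j$-intervals are nonempty and their sizes differ by at most one. A $0$-interval has at most three points.

A \emph{$j$-cell} is a product of two $j$-intervals. A \emph{$j$-segment} is a product, in either order, of a $j$-interval and a point of $X_j$. A \emph{$j$-node} is a point of $X_j\times X_j$. For each $j$ these sets partition $\{0,\dots,m+1\}^2$. They are nested as follows.
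\begin{itemize}
\item A $(j+1)$-segment consists of two $j$-segments and a middle $j$-node.
\item A $(j+1)$-cell consists of four $j$-cells and a \emph{cross}, made of four $j$-segments and a $j$-node. The only $k$-cell is $V$.
\item A segment of level at most $j$ lies inside one $j$-cell or one $j$-segment. A segment of higher level contains a $j$-node.
\end{itemize}

Each segment lies in $V$ or in $\partial V$. In the first case we call it \emph{inner}. There are at most $n$ inner segments, because those of level $0$ are disjoint and contain no nodes, and each of the others is determined by its middle node.

For an inner $j$-segment $I$, let $R(I)$ be the union of $I$ and the two $j$-cells beside it. Then $(R(I),I)$ is a domino, and $\partial R(I)$ consists of six $j$-segments and two $j$-nodes. Every segment in $R(I)$ other than $I$ has level less than $j$.

\subsection{Lists and tables}\label{sec:lists}

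Working upward through the levels, we give each inner segment $I$ a \emph{multiplier} $g_I:S^I\to[0,\infty)$. Given the multipliers at lower levels, define
\[
h_I(a)=\prod_{J\subsetneq I}g_J(a_J),\qquad \Cand_I=\{a\in S^I:h_I(a)>0\}.
\]
Here and below $J$ ranges over segments. We call the elements of $\Cand_I$ \emph{candidates}. The support of $g_I$ will consist of between $1$ and $N$ candidates. Hence $1\le|\Cand_I|\le\max(q^3,qN^2)<N^3$. For a segment $I\subseteq\partial V$, let $\Cand_I$ consist of the restriction of $\psi_0$ to $I$. In both cases, the restriction of a candidate to a subsegment is a candidate.

Let $\Lambda$ be a $j$-cell or the domino of an inner $j$-segment. A boundary condition for $\Lambda$ is \emph{listed} if, on each $j$-segment of $\partial\Lambda$, it is a candidate or is identically $*$. Its values at $j$-nodes are unrestricted. There are at most $(N^3)^6(q+1)^2\le N^{20}$ listed boundary conditions, and the free one is among them.

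\bigskip\noindent
\textbf{Tables.} For a cell $B$ and a listed $\psi$, let
\[
T_B(\psi)=\sum_{\sigma\in S^B}w_B^\psi(\sigma)\prod_{J\subseteq B}g_J(\sigma_J).
\]
For a $0$-cell this sum has at most $q^9$ terms. If $B$ consists of a cross $H$ and cells $B_1,\dots,B_4$, then
\begin{equation}\label{eq:rec}
T_B(\psi)=\sum_{\tau\in S^H}u^\psi(\tau)\prod_{J\subseteq H}g_J(\tau_J)\prod_{i=1}^4T_{B_i}(\psi,\tau).
\end{equation}
Here $u^\psi(\tau)$ collects the weights of the vertices of $H$ and of the edges that meet $H$ but no $B_i$, and $(\psi,\tau)$ denotes the induced boundary condition. We sum only over those $\tau$ for which the first product is positive. There are at most $qN^4$ of them, and each induces a listed boundary condition on every $B_i$.

\bigskip\noindent
\textbf{Thinning.} For an inner segment $I$ and a listed boundary condition $\psi$ for $R=R(I)$, let
\[
Y_I^\psi(a)=\sum_{\sigma\in S^R:\ \sigma_I=a}w_R^\psi(\sigma)\prod_{J\subseteq R,\ J\ne I}g_J(\sigma_J).
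\]
This vanishes outside $\Cand_I$. If $B,B'$ are the two cells of $R$ and $a\in\Cand_I$, then
\begin{equation}\label{eq:Y}
Y_I^\psi(a)=h_I(a)\,v^\psi(a)\,T_B(\psi,a)\,T_{B'}(\psi,a),
\end{equation}
where $v^\psi(a)$ collects the weights of the vertices of $I$ and of the edges that meet $I$ but neither cell. Let $y_I^\psi$ be $Y_I^\psi$ normalized to have sum one, or the zero vector if $Y_I^\psi=0$.

We round $y_I^*$ as follows. Give each candidate $a$ the integer $1+\lfloor My_I^*(a)/2\rfloor$. These integers sum to at most $M$. Add the deficit to the lexicographically first candidate, and divide by $M$. The result is a probability distribution $p_I$ on $\Cand_I$ with
\begin{equation}\label{eq:p}
Mp_I(a)\in\{1,\dots,M\},\qquad p_I(a)\ge y_I^*(a)/2.
\end{equation}
A \emph{list} for $I$ is a sequence $A_1,\dots,A_N$ of candidates. It defines the multiplier
\begin{equation}\label{eq:g}
g_I(a)=\frac{|\{i:A_i=a\}|}{Np_I(a)}\quad(a\in\Cand_I),\qquad g_I(a)=0\quad(a\notin\Cand_I).
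\end{equation}
We say that $g_I$ is \emph{accurate} if
\begin{equation}\label{eq:acc}
\Big|\sum_a y_I^\psi(a)g_I(a)-1\Big|\le\frac\delta2\qquad\text{for every listed $\psi$ with $y_I^\psi\ne0$.}
\end{equation}
At level $j$, the candidates, the tables and the vectors $y_I^\psi$ and $p_I$ depend only on multipliers of lower levels. All lists of one level can therefore be chosen in parallel. At the end we put $\widehat Z=T_V(\psi_0)$.

\subsection{Proof of Theorem \ref{thm:count}}

The theorem follows from two lemmas. The first says that the errors of accurate multipliers add.

\begin{lemma}\label{lem:add}
Let $\Lambda$ be a cell or a domino $R(I)$. Let $\mathcal F$ be the set of segments contained in $\Lambda$, with $I$ omitted in the second case. If $g_J$ is accurate for all $J\in\mathcal F$, then for every listed $\psi$,
\[
\sum_{\sigma\in S^\Lambda}w_\Lambda^\psi(\sigma)\prod_{J\in\mathcal F}g_J(\sigma_J)=e^{\pm\delta|\mathcal F|}\,Z_\Lambda^\psi.
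\]
\end{lemma}

The second says that a random list is accurate. It allows two entries to be fixed, which we need in Section~\ref{sec:chain}.

\begin{lemma}\label{lem:thin}
Assume ratio mixing with constant $K$. Let $I$ be an inner $j$-segment, and fix accurate multipliers at all levels below $j$. Suppose that at most two entries of the list for $I$ are fixed candidates, and that the others are $88$-wise independent with law $p_I$. Then $g_I$ is accurate with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Suppose that accurate multipliers have been found below level $j$. Compute the tables of the $j$-cells, and then $y_I^\psi$ and $p_I$ for all inner $j$-segments $I$ and all listed $\psi$.

Fix $N$ distinct elements $x_1,\dots,x_N$ of the field with $M$ elements. For each $I$, label the field elements by candidates, using the label $a$ exactly $Mp_I(a)$ times. A polynomial $f$ of degree at most $87$ then gives a list, in which $A_i$ is the label of $f(x_i)$. If $f$ is uniformly random, the entries are $88$-wise independent with law $p_I$. By Lemma~\ref{lem:thin}, some $f$ gives an accurate multiplier. We test \eqref{eq:acc} for all $M^{88}$ polynomials in parallel and keep the first that passes.

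By induction all multipliers are accurate. Lemma~\ref{lem:add} with $\Lambda=V$ gives $\widehat Z=e^{\pm n\delta}Z$, and $n\delta\le\eps$.

It remains to bound the cost. All arithmetic is exact. By \eqref{eq:p} and \eqref{eq:g}, each $g_I(a)$ is at most $M$ and becomes an integer when multiplied by $N\cdot M!$. Let $W$ be the product of the denominators of all the input weights. Multiplying any $T_B(\psi)$ or $Y_I^\psi(a)$ by $W(N\cdot M!)^n$ gives an integer with $s^{O(1)}$ bits. One level therefore takes a bounded number of rounds of table look-ups, comparisons, iterated sums, iterated products and divisions, on $s^{O(1)}$ integers of $s^{O(1)}$ bits. The values $f(x_i)$ do not depend on the input and are built into the circuit. So each level has size $s^{O(1)}$ and depth $O(\log s)$, and there are $k+1=O(\log s)$ levels.
\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:add}]
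Let $j$ be the level of $\Lambda$. Start from the sum defining $Z_\Lambda^\psi$ and insert the factors $g_J$ one at a time, in order of nondecreasing level. It suffices to show that each insertion changes the sum by a factor $e^{\pm\delta}$.

Consider the insertion of a segment $J$, of level $i<j$. Its domino $R(J)$ is contained in $\Lambda$. Each segment inserted earlier has level at most $i$, so it lies inside $R(J)$ or is disjoint from it. Those inside are exactly the segments of $R(J)$ other than $J$. Fix the configuration on $\Lambda\setminus R(J)$, and let $\xi$ be the boundary condition that it induces, together with $\psi$, for $R(J)$. The contributions of this exterior configuration before and after the insertion are
\[
t\sum_aY_J^\xi(a)\qquad\text{and}\qquad t\sum_aY_J^\xi(a)g_J(a).
\]
Here $Y_J^\xi$ is given by its defining sum, and $t\ge0$ is the product of the remaining weights and of the inserted multipliers disjoint from $R(J)$.

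We claim that $\xi$ is listed whenever $t>0$. Let $J'$ be an $i$-segment in $\partial R(J)$. If $J'\subseteq\Lambda$, then the multipliers of all its proper subsegments are factors of $t$, so $\xi_{J'}$ is a candidate. Otherwise $J'$ lies in a $j$-segment of $\partial\Lambda$. There $\psi$ is a candidate or identically $*$, and so is its restriction to $J'$. This proves the claim.

By \eqref{eq:acc}, either both contributions vanish or their ratio lies in $[1-\delta/2,1+\delta/2]\subset[e^{-\delta},e^\delta]$. Summing over the exterior configurations completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Write $R=R(I)$ and let $\psi$ be listed. Lemma~\ref{lem:add} applied to $R$ gives $\sum_aY_I^\psi(a)=e^{\pm n\delta}Z_R^\psi$. In particular, $y_I^\psi\ne0$ if and only if $Z_R^\psi>0$. Assume this is so. The two cells in \eqref{eq:Y} contain at most $n$ segments in total, and Lemma~\ref{lem:add} applied to them gives
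\[
Y_I^\psi(a)=e^{\pm n\delta}\,h_I(a)\,Z_R^\psi\,\mu_R^\psi(\sigma_I=a).
\]
Hence $y_I^\psi(a)=e^{\pm2n\delta}h_I(a)\mu_R^\psi(\sigma_I=a)$. The same holds for the free boundary condition. Ratio mixing and \eqref{eq:p} now yield
\begin{equation}\label{eq:dom}
y_I^\psi(a)\le e^{4n\delta}K\,y_I^*(a)\le4K\,p_I(a).
\end{equation}

Let $\zeta_i=y_I^\psi(A_i)/p_I(A_i)-1$. The left side of \eqref{eq:acc} is $|N^{-1}\sum_i\zeta_i|$, and $|\zeta_i|\le4K$ by \eqref{eq:dom}. The fixed entries contribute at most $8K/N\le\delta/4$.

Let $\Sigma$ be the sum of the other $\zeta_i$, each of which has mean zero, and let $r=88$. In the expansion of $\E[\Sigma^r]$, a term vanishes if some index occurs exactly once. Each remaining term uses at most $r/2$ distinct indices, so there are at most $N^{r/2}(r/2)^r$ such terms. Therefore $\E[\Sigma^r]\le(2rK\sqrt N)^r$, and
\[
\Pr\big[|\Sigma|>N\delta/4\big]\le\Big(\frac{8rK}{\delta\sqrt N}\Big)^r\le N^{-r/4}=N^{-22}.
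\]
A union bound over the at most $N^{20}$ listed boundary conditions finishes the proof.
\end{proof}

\begin{remark}\label{rem:eth}
The Exponential Time Hypothesis rules out running time $K^{o(1)}n^{O(1)}$, already for $q=4$, weights in $\{0,1\}$ and $\eps=1/4$. Take a CNF formula with $m$ variables and $m$ clauses. Let the spin at $(i,j)$ consist of two bits: the value of variable $i$, and whether one of the first $i$ variables satisfies clause $j$. Nearest-neighbor constraints enforce this meaning and require the second bit to be $1$ in the last column. Then $Z$ counts satisfying assignments. A valid configuration on a rectangle is determined by one bit per column and one per row, so ratio mixing holds with $K=4^m$. To ensure $Z>0$, first add a new variable $z$ to every clause, together with clauses saying that $z$ implies all the other variables. This adds exactly one solution. An approximation of $Z$ then decides satisfiability of the original formula. By the sparsification lemma \cite{IPZ}, the hypothesis excludes time $2^{o(m)}$ for this.
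\end{remark}

\section{Ratio mixing and the list dynamics}\label{sec:chain}

We keep the notation of Section~\ref{sec:count}. Let $G(\sigma)=\prod_Ig_I(\sigma_I)$, with the product over all inner segments, so that $\widehat Z=\sum_\sigma w(\sigma)G(\sigma)$. The state space of the \emph{list dynamics} is $\Omega=\{\sigma:w(\sigma)>0\}$. From $\sigma\in\Omega$ it moves as follows.
\begin{enumerate}
\item Build lists for all inner segments, level by level. For the segment $I$, set $A_1=\sigma_I$ and draw $A_2,\dots,A_N$ independently from $p_I$.
\item Move to $\sigma'$ with probability $w(\sigma')G(\sigma')/\widehat Z$, and discard the lists.
\end{enumerate}
By induction on the level, $\sigma_I$ is a candidate and $g_I(\sigma_I)>0$. Hence $\widehat Z>0$, and both steps are well defined.

Let $\E_\sigma$ denote expectation over the multipliers produced in step 1. Let $\E$ refer to the same construction with all $N$ entries drawn from $p_I$. Let $\E_{\sigma,\sigma'}$ refer to the construction in which $A_1=\sigma_I$, $A_2=\sigma'_I$ and the other entries are drawn from $p_I$.

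\begin{lemma}\label{lem:tilt}
For every nonnegative function $F$ of the multipliers and all $\sigma,\sigma'\in\Omega$,
\[
\E[G(\sigma)F]=\E_\sigma[F],\qquad \E[G(\sigma)G(\sigma')F]\ge(1-1/N)^n\,\E_{\sigma,\sigma'}[F].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
Interpret $1/\widehat Z$ as $0$ when $\widehat Z=0$. By the first part of Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:P}
P(\sigma,\sigma')=w(\sigma')\,\E\big[G(\sigma)G(\sigma')/\widehat Z\,\big].
\end{equation}
Thus $w(\sigma)P(\sigma,\sigma')$ is symmetric, and the chain is reversible.

Now assume ratio mixing. Apply Lemma~\ref{lem:thin} level by level under $\E_{\sigma,\sigma'}$. With probability at least $1-n/N^2$ all multipliers are accurate, and then $\widehat Z=e^{\pm n\delta}Z$ by Lemma~\ref{lem:add}. The second part of Lemma~\ref{lem:tilt} and \eqref{eq:P} give
\[
P(\sigma,\sigma')\ge\mu(\sigma')\,(1-1/N)^n\,(1-n/N^2)\,e^{-n\delta}\ge(1-3n\delta)\,\mu(\sigma')\ge(1-\eps)\,\mu(\sigma').
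\]
So $P$ is a mixture, with weights $1-\eps$ and $\eps$, of an independent draw from $\mu$ and a chain that preserves $\mu$. The bounds on the gap and on the distance after $t$ steps follow.

Step 1 and the tables have the cost found in the proof of Theorem~\ref{thm:count}; that bound did not use accuracy. We perform step 2 from the top down. Starting with $B=V$, choose the pattern on the cross of $B$ with probability proportional to its term in \eqref{eq:rec}. Given this pattern, the four subcells are independent and have listed boundary conditions, so we recurse on them in parallel. The $0$-cells are sampled directly. There are $k+1$ rounds, and each choice is among $s^{O(1)}$ options with known rational probabilities. With $s^{O(1)}$ fair bits per choice, the total error is at most $2^{-s}$ and each round has depth $O(\log s)$.
\end{proof}

\noindent
If some weights vanish, an initial state in $\Omega$ can be found by running step 2 on the deterministic tables of Theorem~\ref{thm:count}. We finish the section with the proof of the lemma.

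\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Reveal the multipliers one at a time in order of level. Condition on those before $g_I$; this determines $\Cand_I$ and $p_I$. Let $a,a'$ be candidates, possibly equal, and let $g$ be a possible value of $g_I$. When all entries are random, \eqref{eq:g} and symmetry give
\[
g(a)\Pr[g_I=g]=\frac1{Np_I(a)}\sum_{i}\Pr[g_I=g,\,A_i=a]=\Pr[g_I=g\mid A_1=a].
\]
In the same way, keeping only pairs of distinct indices,
\begin{align*}
g(a)g(a')\Pr[g_I=g]&\ge\frac{1}{N^2p_I(a)p_I(a')}\sum_{i\ne i'}\Pr[g_I=g,\,A_i=a,\,A_{i'}=a']\\
&=(1-1/N)\Pr[g_I=g\mid A_1=a,\,A_2=a'].
\end{align*}
Consider a family of multipliers with $G(\sigma)>0$. Every $\sigma_I$ is then a candidate. Multiplying the first identity over $I$, with $a=\sigma_I$, shows that $G(\sigma)$ times the probability of the family under $\E$ equals its probability under $\E_\sigma$. Families with $G(\sigma)=0$ contribute to neither side. This proves the first claim. The second follows likewise from the inequality, since there are at most $n$ inner segments.
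\end{proof}

\section{Ratio mixing up to the critical point}\label{sec:examples}

In this section we prove Theorem~\ref{thm:examples}. Fix a domino $(R,I)$ and put $\ell=|I|$. Choose coordinates so that $I=\{0\}\times[1,\ell]$ and $R=[-\ell_1,\ell_2]\times[1,\ell]$, where $\ell_1,\ell_2\ge\ell-1$. Distances are measured in the maximum norm.

\subsection{The Potts and Ising models}

Let $I_0=\{0\}\times[101,\ell-100]$, which is empty if $\ell\le200$. Set to zero the couplings of the at most $800$ edges that meet $I\setminus I_0$. This changes every probability $\mu_R^\psi(\sigma)$ by a factor $e^{\pm800\beta}$. Afterwards the spins of $I\setminus I_0$ are independent of the others, and their law does not depend on $\psi$. At the cost of a factor $e^{1600\beta}$ in $K$, it therefore suffices to prove \eqref{eq:rm} for the modified model with $I_0$ in place of $I$. In particular we may assume $\ell>200$.

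Let $\Gamma$ be the set of vertices on the four sides of $R$. For $x\in R$ define
\[
d(x)=\mathrm{dist}(x,I_0)+\mathrm{dist}(x,\Gamma)\ge100,\qquad f(x)=\frac{\mathrm{dist}(x,I_0)}{d(x)}.
\]
Thus $f=0$ on $I_0$ and $f=1$ on $\Gamma$. For $\theta\in\{\frac16,\frac12,\frac56\}$ let $L_\theta=\{x\in R:|f(x)-\theta|\le0.03\}$. Let $\phi$ be the random-cluster measure on the subgraph induced by $R$.

The first lemma gives a barrier in each layer $L_\theta$ at polynomial cost.

\begin{lemma}\label{lem:barrier}
The function $f$ changes by at most $0.01$ along an edge. There are a number $\eta\ge\ell^{-C}$, with $C=C(q,\beta)$, and decreasing events $D_\theta$ such that:
\begin{enumerate}
\item[(i)] $D_\theta$ depends only on edges inside $L_\theta$, and on $D_\theta$ no open path joins $\{f<\theta-0.03\}$ to $\{f>\theta+0.03\}$;
\item[(ii)] $D_\theta$ has probability at least $\eta$ under every measure obtained from $\phi$ by wiring vertices outside $L_\theta$ and fixing the states of edges disjoint from $L_\theta$.
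\end{enumerate}
\end{lemma}

Let $E_1$ be the set of edges inside $\{f\le\frac13\}$, let $E_3$ be the set of edges inside $\{f\ge\frac23\}$, and let $E_2$ consist of the other edges of $R$. The middle barrier decouples $E_1$ from $E_3$.

\begin{lemma}\label{lem:edges}
If $F_1$ and $F_3$ are nonnegative functions of $\omega\cap E_1$ and $\omega\cap E_3$ respectively, then $\phi[F_1F_3]\le\eta^{-2}\phi[F_1]\,\phi[F_3]$.
\end{lemma}

We also use the following elementary fact.

\begin{fact}\label{fact:cross}
If a probability distribution has the form $\nu(x,y)=u(x)v(y)\chi(x,y)$ with $u,v\ge0$ and $1\le\chi\le t$, then $\nu(x,y)\le t^2\nu(x)\nu(y)$, where $\nu(x)$ and $\nu(y)$ are its marginals.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:examples}(i) and (ii)]
Let $\pi=\mu_R^*$, and write $\pi(a,\tau)=\pi(\sigma_{I_0}=a,\,\sigma_\Gamma=\tau)$. The density of $\mu_R^\psi$ with respect to $\pi$ depends only on $\sigma_\Gamma$. Hence $\mu_R^\psi(\sigma_{I_0}=a)$ is an average of the numbers $\pi(a\mid\tau)$, and it suffices to show that
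\begin{equation}\label{eq:goal}
\pi(a,\tau)\le16\,\eta^{-4}\,\pi(a)\,\pi(\tau).
\end{equation}

\medskip\noindent
\emph{Part (i).} Let $\mathbb P$ be the Edwards-Sokal coupling of $\pi$ and $\phi$. Given $\sigma_{I_0}=a$ and $\sigma_\Gamma=\tau$, the law of $\omega$ is the random-cluster measure with $I_0\cup\Gamma$ wired, conditioned on the event that no open path in $R$ joins two vertices with different prescribed spins. This event is decreasing. By FKG and Lemma~\ref{lem:barrier},
\[
\mathbb P(D_{1/6}\cap D_{5/6}\mid a,\tau)\ge\eta^2.
\]
Define
\[
F_1(\omega)=\one_{D_{1/6}}\,\mathbb P(\sigma_{I_0}=a\mid\omega),\qquad F_3(\omega)=\one_{D_{5/6}}\,\mathbb P(\sigma_\Gamma=\tau\mid\omega).
\]
On $D_{1/6}$, the clusters meeting $I_0$ lie in $\{f\le\frac16+0.03\}$, and all edges meeting that set belong to $E_1$. So $F_1$ depends only on $\omega\cap E_1$. Likewise $F_3$ depends only on $\omega\cap E_3$. When the barriers are present no cluster meets both $I_0$ and $\Gamma$, so the two patterns are independent given $\omega$. By Lemma~\ref{lem:edges},
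\[
\eta^2\pi(a,\tau)\le\phi[F_1F_3]\le\eta^{-2}\phi[F_1]\,\phi[F_3]\le\eta^{-2}\pi(a)\,\pi(\tau).
\]

\medskip\noindent
\emph{Part (ii).} Write the spins as $\pm1$, and let $+$ and $-$ also denote the constant patterns. For any fields the measure $\pi$ is log-supermodular, and so are its marginals \cite{KR}. Therefore
\[
\chi(a,\tau)=\frac{\pi(a,\tau)\,\pi(-,-)}{\pi(a,-)\,\pi(-,\tau)}
\]
is increasing in each argument, and $1\le\chi\le\chi(+,+)$.

Contract $I_0$ to a vertex $x$ and $\Gamma$ to a vertex $y$. In the contracted model, the joint law of these two spins is proportional to $\exp(\lambda\sigma_x\sigma_y+h\sigma_x+h'\sigma_y)$ for some reals $\lambda,h,h'$, and $e^{4\lambda}=\chi(+,+)$. If we subtract $h$ and $h'$ from the fields at $x$ and $y$, the covariance of $\sigma_x$ and $\sigma_y$ becomes $\tanh\lambda$.

Ding, Song and Sun \cite[Corollary 1.3]{DSS} proved that, in a ferromagnetic Ising model on a finite graph, the covariance of two spins in arbitrary fields is at most their covariance in zero field. The latter equals the random-cluster probability that $x$ and $y$ are connected. By Lemma~\ref{lem:barrier} this is at most $1-\eta$. Hence
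\[
\chi(+,+)=\Big(\frac{1+\tanh\lambda}{1-\tanh\lambda}\Big)^2\le\frac4{\eta^2},
\]
and Fact~\ref{fact:cross} gives \eqref{eq:goal}.
\end{proof}

We now supply the three deferred proofs.

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
Write $d_0$ and $d_1$ for the distances to $I_0$ and $\Gamma$. Then
\[
f(x)-f(y)=\frac{(d_0(x)-d_0(y))\,d_1(y)+d_0(y)\,(d_1(y)-d_1(x))}{d(x)\,d(y)},
\]
so $|f(x)-f(y)|\le\mathrm{dist}(x,y)/d(x)$. This gives the first assertion.

Let $L'_\theta=\{|f-\theta|\le0.01\}$. For $x\in L'_\theta$ put $r(x)=\lfloor d(x)/100\rfloor\ge d(x)/200$. Since $d_1(x)>0.15\,d(x)$, the box $Q_{2r(x)}(x)$ lies in $R$. By the Lipschitz bound it lies in $L_\theta$.

We claim that $O(\log\ell)$ of the boxes $Q_{r(x)}(x)$ cover $L'_\theta$. For $x=(x_1,x_2)$ put $t=\min(x_2-1,\ell-x_2)$. The distance from $x$ to the nearer end of $I$ is $\rho(x)=\max(|x_1|,t)$. We have $d_0(x)\ge|x_1|$ and $d_1(x)\ge\min(t,\ell-1-|x_1|)$. Hence $d(x)\ge\rho(x)$ and $r(x)\ge\rho(x)/200$. For each $i\ge0$, the set $\{2^i\le\rho<2^{i+1}\}$ splits into a bounded number of parts of diameter at most $2^i/200$. From each part that meets $L'_\theta$ choose one point of $L'_\theta$; its box covers the part. Since $1\le\rho\le\ell+1$ on $L'_\theta$, the claim follows.

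Let $D_\theta$ be the event that all the chosen boxes are screened. A path from $\{f<\theta-0.03\}$ to $\{f>\theta+0.03\}$ visits $L'_\theta$, and so it visits a chosen box $Q_{r(x)}(x)$. It ends outside $Q_{2r(x)}(x)$, so on $D_\theta$ it cannot be open. This proves (i). Under a measure as in (ii), each chosen box is screened with probability at least $c$, by Fact~\ref{fact:rsw} and monotonicity. FKG then gives the lower bound $c^{O(\log\ell)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edges}]
Let $\phi_0$ be the random-cluster measure on $(R,E_2)$. For $\alpha\subseteq E_1\cup E_3$ and $\omega\subseteq E_2$ put $U_\alpha(\omega)=q^{\kappa(\omega\cup\alpha)-\kappa(\omega)}$. Now take $\alpha\subseteq E_1$ and $\gamma\subseteq E_3$. The $\phi$-probability that these are the open edges of $E_1$ and $E_3$ is a function of $\alpha$, times a function of $\gamma$, times
\[
\chi(\alpha,\gamma)=\frac{\phi_0[U_{\alpha\cup\gamma}]}{\phi_0[U_\alpha]\,\phi_0[U_\gamma]}.
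\]
By Fact~\ref{fact:cross} it suffices to prove that $1\le\chi\le1/\eta$.

Since $\kappa$ is supermodular, $U_\alpha$ and $U_\gamma$ are increasing and $U_{\alpha\cup\gamma}\ge U_\alpha U_\gamma$. So $\chi\ge1$ by FKG.

For the upper bound, let $\mathcal K$ be the union of the clusters of $\omega$ that meet $\{f\ge\frac23\}$. Let $D$ be the event that $\mathcal K$ avoids $\{f\le\frac13\}$. Then $D\supseteq D_{1/2}$, and $U_{\alpha\cup\gamma}=U_\alpha U_\gamma$ on $D$. Tilting $\phi_0$ by $U_{\alpha\cup\gamma}$ wires the endpoints of each edge of $\alpha\cup\gamma$. So Lemma~\ref{lem:barrier} gives
\[
\eta\,\phi_0[U_{\alpha\cup\gamma}]\le\phi_0[U_{\alpha\cup\gamma}\one_D]=\phi_0[U_\alpha U_\gamma\one_D].
\]
Condition on $\mathcal K$ and on the states of the edges meeting it. This determines $U_\gamma$ and $\one_D$. The other edges have the random-cluster law on the subgraph of $(R,E_2)$ outside $\mathcal K$, which is dominated by $\phi_0$. On $D$, closing the edges inside $\mathcal K$ does not change $U_\alpha$. As $U_\alpha$ is increasing, its conditional expectation on $D$ is therefore at most $\phi_0[U_\alpha]$. Hence $\phi_0[U_\alpha U_\gamma\one_D]\le\phi_0[U_\alpha]\,\phi_0[U_\gamma]$, as required.
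\end{proof}

\begin{proof}[Proof of Fact \ref{fact:cross}]
Let $\bar u=\sum_xu(x)$ and $\bar v=\sum_yv(y)$. Then $\nu(x)\ge u(x)\bar v$, $\nu(y)\ge\bar u\,v(y)$ and $1\le t\bar u\bar v$. So $\nu(x,y)\le t\,u(x)v(y)\le t\,\nu(x)\nu(y)/(\bar u\bar v)\le t^2\nu(x)\nu(y)$.
\end{proof}

\subsection{Systems with SSM}

\begin{proof}[Proof of the last assertion of Theorem \ref{thm:examples}]
The weights are positive, so bounded values of $\ell$ give a bounded ratio. Assume $\ell\ge4$. Let $Q\subseteq R$ be an $\ell\times\ell$ square that contains $I$ and has at least $\ell/2-1$ columns on each side of it. On $Q$, both $\mu_R^\psi$ and $\mu_R^*$ are mixtures of measures $\mu_Q^\xi$. It therefore suffices to bound $\mu_Q^{\xi'}(\sigma_I=a)/\mu_Q^\xi(\sigma_I=a)$ uniformly in $\xi$, $\xi'$ and $a$.

Suppose first that $\xi$ and $\xi'$ differ at one vertex $u$, with neighbor $v\in Q$. Then $\mu_Q^{\xi'}$ is obtained by tilting $\mu_Q^\xi$ by a function $F(\sigma_v)$ that is bounded above and below by positive constants. Thus
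\begin{equation}\label{eq:ssm}
\frac{\mu_Q^{\xi'}(\sigma_I=a)}{\mu_Q^\xi(\sigma_I=a)}=\frac{\mu_Q^\xi[F\mid\sigma_I=a]}{\mu_Q^\xi[F]}\le1+C\Delta,
\end{equation}
where $\Delta\le1$ is the largest total variation distance between the laws of $\sigma_v$ under $\mu_Q^\xi$ given two patterns on $I$.

Let $r=\mathrm{dist}(v,I)$, suppose $r\ge1$, and put $t=\lfloor(r-1)/2\rfloor$. The part of $Q\setminus I$ that contains $v$ is a rectangle with both sides at least $r$. So it contains a square $Q'$ of side $2t+1$ with $Q_t(v)\cap Q\subseteq Q'$. At most $4r$ vertices of $\partial Q'$ lie in $Q$, and each is at distance at least $r/2$ from $v$. The other vertices of $\partial Q'$ carry $\xi$. Applying SSM in $Q'$ one vertex at a time gives $\Delta\le4rC_0e^{-c_0r/2}$.

For general $\xi$ and $\xi'$, change the vertices of $\partial Q$ one at a time and multiply the bounds \eqref{eq:ssm}. Above and below $Q$ there are at most four vertices for each value of $r$. The other $2\ell$ vertices have $\ell/2-1\le r\le\ell$. The sum of the $\Delta$'s is therefore bounded independently of $\ell$, and so is the product.
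\end{proof}

\section{The Potts model at all temperatures}\label{sec:potts}

\begin{proof}[Proof of Corollary \ref{cor:potts}]
Rounding $e^\beta$ down to $O(\log(n/\eps))$ bits changes every configuration weight by a factor $e^{\pm\eps/10}$. We may therefore compute with rounded weights. We run each subroutine with error a small constant multiple of $\eps$.

\medskip\noindent
\emph{Case 1: $\beta<\beta_c(q)$, or $\beta=\beta_c(q)$ and $q\le4$.} Theorem~\ref{thm:examples}(i) applies to the rounded couplings. Theorem~\ref{thm:count} gives (a), and one step of the list dynamics from any configuration gives (b). This holds for every boundary condition.

\medskip\noindent
\emph{Case 2: $\beta=\beta_c(q)$, $q\ge5$, and the boundary is free.} Here a standard strip argument suffices. Under the free infinite-volume random-cluster measure, the cluster of a vertex reaches distance $t$ with probability at most $Ce^{-ct}$ \cite{DGHMT}. By monotonicity the same holds on every finite subgraph of $\Z^2$.

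Let $H'\subseteq H$ be spanning subgraphs of the square, and let $A$ be the set of endpoints of the edges of $H$ missing from $H'$. Explore the clusters of $A$ in $H$ under the monotone coupling of the two random-cluster measures. When the exploration ends, the edges leaving these clusters are closed in both configurations, so the remaining edges can be coupled to agree. Consequently, if a set $A'$ is at distance at least $t$ from $A$, the Potts laws of $\sigma_{A'}$ on $H$ and on $H'$ are within total variation distance $Cne^{-ct}$. Take $t$ to be a large constant multiple of $\log(n/\eps)$.

A strip of width $O(t)$ has transfer matrices of dimension $(n/\eps)^{O(1)}$. Multiplying them along a balanced binary tree computes its partition function, with any spins pinned, in depth $O(\log^2(n/\eps))$. Descending the tree produces a sample.

For (a), start from the empty graph and add the edges one at a time. Adding $uv$ to $H$ multiplies the partition function by $1+(e^\beta-1)\Pr_H[\sigma_u=\sigma_v]$. We approximate all these probabilities in parallel, each in a strip of width $O(t)$ around $uv$. For (b), let $A'$ consist of every $4t$-th column, and cut the square into strips midway between these columns. Sample $\sigma_{A'}$ in the cut graph. Then fill in the strips between the columns according to $\mu(\cdot\mid\sigma_{A'})$.

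\medskip\noindent
\emph{Case 3: all other cases.} Define $\beta^*$ by $(e^\beta-1)(e^{\beta^*}-1)=q$. Planar duality \cite{Gri} maps the random-cluster model on the free square of side $m$ at $\beta$ to the model on the square of side $m-1$ at $\beta^*$ with its outer boundary wired. The latter corresponds to a monochromatic boundary condition. By Euler's formula,
\[
Z^{\rm free}_m(\beta)=q^{m^2}\Big(\frac{e^\beta-1}{q}\Big)^{2m(m-1)}Z^{\rm mono}_{m-1}(\beta^*).
\]
Duality exchanges $\beta>\beta_c$ with $\beta<\beta_c$ and fixes $\beta_c$. So every remaining instance is dual to one from Case 1 or Case 2, and (a) follows.

For (b), sample the dual Potts model and open each edge with equal spins independently with probability $1-e^{-\beta^*}$. Pass to the dual edge configuration and find its clusters by repeated Boolean matrix squaring, in depth $O(\log^2n)$. Give each cluster a uniform spin, except that a wired boundary cluster takes the boundary spin.
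\end{proof}

\end{document}
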